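# Momentum steers multi-objective FISTA to properly Pareto optimal points

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterates of the multi-objective fast iterative shrinkage-thresholding algorithm (FISTA) are known to converge to a weakly Pareto optimal point, as are those of the method without momentum. Such a point may be improper, meaning that it gives weight zero to some objective. We show that momentum changes the kind of point that is found. For a generic smooth, strongly convex bi-objective problem, FISTA converges to a properly Pareto optimal point from every start outside countably many curves, whereas the unaccelerated method has improper limits on an open set of starts. For any number of objectives, an improper point satisfying an observability condition attracts no other nearby start once the limiting momentum exceeds $(\sqrt\ell-\sqrt\mu)/(\sqrt\ell+\sqrt\mu)$. Here $1/\ell$ is the step size and $\mu$ is the least eigenvalue of a reduced Hessian. This threshold is sharp for two objectives. The same analysis shows that FISTA converges Q-quadratically for $n+1$ strongly convex objectives in $n$ variables whenever the Jacobian at the limit has full rank.

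## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbf R^n}\ F(x)=(F_1(x),\dots,F_m(x))^\top,\qquad F_i=f_i+g. \tag{1}$$
Each $f_i$ is convex and twice continuously differentiable, with an $L$-Lipschitz gradient. We take $g=0$ except in Corollary 9, where $g$ is polyhedral.

Descent methods for (1), such as those of Fliege and Svaiter (2000) and Tanabe et al. (2019), spare the user from choosing weights for the objectives. The weights are instead determined by the limit of the iterates, and some of them may vanish. For example, the limit may be the minimizer of $f_1$ alone. There $f_2$ can usually be lowered by $\varepsilon$ at a cost of only $O(\varepsilon^2)$ in $f_1$. Geoffrion (1968) introduced *proper* Pareto optimality to exclude such unbounded trade-offs.

Tanabe et al. (2022a) extended FISTA (Beck and Teboulle, 2009) to several objectives. Tanabe et al. (2022b) then introduced a momentum factor with two hyperparameters $(a,b)$. They proved an $O(1/k^2)$ rate for a merit function and, for $a>0$, convergence of the iterates to a weakly Pareto optimal point. Later work obtained $o(1/k^2)$ rates (Zhang and Yang, 2023; Huang, 2026) and convergence of the iterates at the critical momentum (Yin, 2025; Huang, 2026). Related inertial schemes are studied by Attouch and Garrigos (2015), Sonntag and Peitz (2022), and Luo et al. (2025). To our knowledge, these results describe the limit only as weakly Pareto optimal, or as Pareto optimal under strict convexity. That much also holds without momentum.

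We ask whether momentum improves the limit itself, and obtain three answers.

- **Any number of objectives.** Above an explicit momentum threshold, an *observable* point attracts no other nearby start, and any run that converges to it does so Q-quadratically (Theorem 5). Every choice of $(a,b)$ is above the threshold. For $m=2$ the threshold cannot be lowered (Theorem 10).
- **Two objectives.** For generic strongly convex problems, the starts with an improper limit lie on countably many Lipschitz curves (Theorems 11 and 12). Without momentum they contain an open set.
- **More objectives than variables.** For $m=n+1$ strongly convex objectives, a rank condition at the limit gives Q-quadratic convergence (Corollary 8). This order is known for Newton's method (Fliege et al., 2009), but FISTA uses no Hessians.

Several ideas come from elsewhere. The threshold is Nesterov's momentum for strongly convex functions, which separates overdamped from underdamped iterations on quadratics (O'Donoghue and Candès, 2015). The principle that a trajectory confined to a cone forces a real eigenvalue comes from control theory (Brammer, 1972; Aubin et al., 1986). Pulling back a local stable set is the strategy used for saddle points by Lee et al. (2016). Our setting differs from theirs in that the points to be avoided are genuine solutions, and the iteration need not be smooth or invertible.

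Section 2 collects definitions and known facts. Section 3 proves the local theorem, and Section 4 shows that its threshold is sharp. Section 5 treats generic problems, and Section 6 gives two examples.

## 2 Preliminaries

### 2.1 Definitions and notations

Let $\Delta$ be the unit simplex in $\mathbf R^m$, and put $f_\lambda=\sum_i\lambda_if_i$ for $\lambda\in\Delta$. The set $X^*$ of *weakly Pareto optimal* points consists of those $\bar x$ for which no $x$ satisfies $F_i(x)<F_i(\bar x)$ for all $i$. By convexity, $\bar x\in X^*$ if and only if its set of weights
$$\Lambda(\bar x)=\{\lambda\in\Delta\mid\nabla f_\lambda(\bar x)=0\}$$
is nonempty. We call $\bar x\in X^*$ *proper* if some $\lambda\in\Lambda(\bar x)$ has only positive entries, and *improper* otherwise. For convex problems this agrees with the definition by bounded trade-offs (Geoffrion, 1968).

For $\bar x\in X^*$, define
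$$K=\{d\mid\langle\nabla f_i(\bar x),d\rangle\ge0\text{ for all }i\},\qquad T=\operatorname{span}K,$$
and let $P_T$ be the orthogonal projection onto $T$.

**Definition 1.** A point $\bar x\in X^*$ is *observable* if the following hold.

1. The operator $H=P_T\nabla^2f_\lambda(\bar x)|_T$ is positive definite and is the same for all $\lambda\in\Lambda(\bar x)$.
2. No eigenvector of $H$ is orthogonal to all of $\nabla f_1(\bar x),\dots,\nabla f_m(\bar x)$.

Given $\ell>L$, the *threshold* of an observable point is
$$\gamma^*(\bar x)=\frac{\sqrt\ell-\sqrt\mu}{\sqrt\ell+\sqrt\mu}<1,$$
where $\mu$ is the least eigenvalue of $H$. If $T=\{0\}$, both conditions are vacuous and we set $\gamma^*(\bar x)=0$.

The first condition holds if the objectives are strongly convex and the weight vector is unique. The second is the Hautus test of linear control theory. A proper point is observable exactly when the gradients span $\mathbf R^n$. In contrast, Theorem 12 shows that observability is typical of improper points.

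A sequence $x^k\to\bar x$ converges *Q-quadratically* if $\|x^{k+1}-\bar x\|\le C\|x^k-\bar x\|^2$ for some $C$ and all large $k$.

### 2.2 The accelerated proximal gradient method

Fix $\ell>L$ throughout, and let $p(x,y)$ be the minimizer of
$$\varphi(z)=\max_i\big[f_i(y)+\langle\nabla f_i(y),z-y\rangle+g(z)-F_i(x)\big]+\frac\ell2\|z-y\|^2 .$$
Given coefficients $\gamma_k\in[0,1]$, the *run* from $x^0=y^1\in\operatorname{dom}g$ is the infinite sequence
$$x^k=p(x^{k-1},y^k),\qquad y^{k+1}=x^k+\gamma_k(x^k-x^{k-1})\qquad(k\ge1). \tag{2}$$
The unaccelerated method has $\gamma_k\equiv0$. By *FISTA* we mean the choice
$$t_1=1,\qquad t_{k+1}=\sqrt{t_k^2-at_k+b}+\tfrac12,\qquad\gamma_k=\frac{t_k-1}{t_{k+1}},$$
with any $a\in[0,1)$ and $b\in[a^2/4,1/4]$. We need the following part of its known theory.

**Theorem 2** (Tanabe et al., 2022b). *FISTA satisfies $(1-a)/2\le t_{k+1}-t_k\le1$ and $F(x^k)\le F(x^0)$. If $\{x\mid F(x)\le F(x^0)\}$ is bounded, then $\sup_z\min_i[F_i(x^k)-F_i(z)]=O(1/k^2)$, so every accumulation point lies in $X^*$.*

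In particular, FISTA has $\gamma_k>0$ for $k\ge2$, and $\gamma_k\to1$. The next two lemmas are standard.

**Lemma 3.** *For every run and every $k\ge0$, there is $\lambda^{k+1}\in\Delta$ such that*
$$x^{k+1}=y^{k+1}-\tfrac1\ell\nabla f_{\lambda^{k+1}}(y^{k+1}), \tag{3}$$
$$F_i(x^{k+1})+\tfrac\ell2\|x^{k+1}-x^k\|^2\le F_i(x^k)+\tfrac\ell2\|y^{k+1}-x^k\|^2\quad\text{for all }i. \tag{4}$$
*For every $\bar x\in X^*$, inequality (4) implies*
$$\|x^{k+1}-x^k\|^2\le\|y^{k+1}-x^k\|^2+\tfrac L\ell\|x^k-\bar x\|^2. \tag{5}$$

*Proof.* Equation (3) is the optimality condition of the subproblem. For $z=p(x,y)$, strong convexity of $\varphi$ and convexity of the $f_i$ give
$$\varphi(z)+\tfrac\ell2\|z-x\|^2\le\varphi(x)\le\tfrac\ell2\|x-y\|^2 .$$
The descent lemma gives $\varphi(z)\ge F_i(z)-F_i(x)$. This proves (4), also when $g\ne0$. For (5), average (4) with weights $\lambda\in\Lambda(\bar x)$ and use
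$$f_\lambda(x^k)-f_\lambda(x^{k+1})\le f_\lambda(x^k)-f_\lambda(\bar x)\le\tfrac L2\|x^k-\bar x\|^2.\qquad∎$$

**Lemma 4.** *If all $f_i$ are strongly convex, every run of FISTA converges to a point of $X^*$.*

*Proof.* The run is bounded by Theorem 2. By (4), each sequence $f_i(x^k)+\frac\ell2\|x^k-x^{k-1}\|^2$ converges, and hence so does each $f_i(x^k)-f_j(x^k)$. For two accumulation points $x'$ and $x''$, all entries of $F(x')-F(x'')$ are therefore equal. They vanish because both points lie in $X^*$. If $x'\ne x''$, their midpoint would be strictly better in every objective, which is impossible. ∎

## 3 Repulsion from observable points and quadratic convergence

The following theorem is the basis of the paper. It applies to FISTA for all $(a,b)$, since then $\gamma=1$.

**Theorem 5.** *Let $\bar x$ be observable. Suppose that $\gamma_k>0$ for $k\ge2$ and that $\gamma_k\to\gamma>\gamma^*(\bar x)$.*

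*(i) Every run that converges to $\bar x$ converges Q-quadratically.*

*(ii) There are $c,\delta>0$ such that, whenever $\|x^0-\bar x\|\le\delta$, every accumulation point $x^\infty$ of the run satisfies*
$$\|x^\infty-\bar x\|\ge c\,\|x^0-\bar x\|.$$

The idea is that (4) confines a run approaching $\bar x$ to $\bar x+K$, up to second-order terms, while momentum above the threshold makes every mode oscillate. The first lemma shows that these two properties are incompatible in the linearized problem.

**Lemma 6.** *Let $K$ be a closed convex cone spanning a Euclidean space $T$, and let $K^*=\{v\in T\mid\langle v,d\rangle\ge0\text{ for all }d\in K\}$. Let $A$ be a symmetric positive definite operator on $T$ with no eigenvector in $K\cap(-K)$. Let $\beta_s>0$ and $\beta_s\to\gamma$, where*
$$(1+\gamma)^2\alpha<4\gamma\quad\text{for every eigenvalue }\alpha\text{ of }A. \tag{6}$$
*Then the only sequence satisfying*
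$$d^s\in K\quad(s\ge0),\qquad v^s:=A\big((1+\beta_s)d^s-\beta_sd^{s-1}\big)-d^{s+1}\in K^*\quad(s\ge1) \tag{7}$$
*is the zero sequence.*

*Proof.* We may assume $T\ne\{0\}$, so that $\gamma>0$. Since $\langle v^s,d^{s+1}\rangle\ge0$, every solution satisfies
$$\|d^{s+1}\|\le\|A\|\,\|(1+\beta_s)d^s-\beta_sd^{s-1}\|. \tag{8}$$
In Steps 1 and 2 we assume $\beta_s\equiv\gamma$. Let $V\subseteq T^2$ be the set of initial pairs $(d^0,d^1)$ of solutions. It is a convex cone, and it is closed by (8) and a diagonal argument.

*Step 1: $V$ contains no line.* Let $W=V\cap(-V)$ and $\xi\in W$. Take solutions starting from $\xi$ and from $-\xi$. Their sum is a solution starting from zero, so it vanishes by (8). The first solution therefore has
$$d^s\in K\cap(-K),\qquad v^s\in K^*\cap(-K^*)=\{0\},\qquad(d^1,d^2)\in W.$$
Thus $W$ is a subspace of $(K\cap(-K))^2$ that is invariant under $(d,d')\mapsto(d',A((1+\gamma)d'-\gamma d))$.

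If $W\ne\{0\}$, its complexification contains an eigenvector $(u,\zeta u)$ of this map, so that $u\ne0$ and
$$\zeta^2u=((1+\gamma)\zeta-\gamma)Au .$$
The scalar on the right is nonzero, since otherwise $\zeta=0$ and then $\gamma=0$. Hence $u$ is a complex eigenvector of $A$. Its real or imaginary part is an eigenvector in $K\cap(-K)$, a contradiction.

*Step 2: $V=\{0\}$.* Suppose not. By Step 1 there is a linear functional $\omega$ that is positive on $V\setminus\{0\}$, and $B=\{\xi\in V\mid\omega(\xi)=1\}$ is nonempty, convex and compact.

For $\xi\in B$, let $\Phi(\xi)$ be the set of pairs $(d^1,d^2)$ over all solutions starting from $\xi$. This is a nonempty convex subset of $V$, and $\Phi$ has compact graph by (8). Consider the correspondence
$$\xi\mapsto\Big\{\frac{\xi+\xi'}{1+\omega(\xi')}\ \Big|\ \xi'\in\Phi(\xi)\Big\}\subseteq B .$$
It has compact graph. Its value at $\xi$ is convex, being the intersection of $B$ with the cone generated by $\xi+\Phi(\xi)$. Kakutani's theorem gives a fixed point, that is, $\xi\in B$ and $\xi'\in\Phi(\xi)$ with $\xi'=\zeta\xi$, where $\zeta=\omega(\xi')$.

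The corresponding solution has $d^1=\zeta d^0$, $d^2=\zeta^2d^0$ and $d^0\ne0$. Consequently,
$$0\le\langle v^1,d^0\rangle=-\big\langle(\zeta^2I-(1+\gamma)\zeta A+\gamma A)d^0,d^0\big\rangle .$$
By (6), each polynomial $\zeta^2-(1+\gamma)\alpha\zeta+\gamma\alpha$ has negative discriminant. The right-hand side is therefore negative, a contradiction.

*Step 3: variable coefficients.* If $d^s=d^{s+1}=0$ for some $s\ge1$, then
$$0\le\langle v^s,d^{s-1}\rangle=-\beta_s\langle Ad^{s-1},d^{s-1}\rangle,$$
so $d^{s-1}=0$. Together with (8), this shows that a nonzero solution has $r_j=\|d^j\|+\|d^{j+1}\|>0$ for all $j$. By (8), a subsequence of the sequences $(d^{j+s}/r_j)_{s\ge0}$ converges termwise as $j\to\infty$. The limit is a nonzero solution with $\beta_s\equiv\gamma$, contrary to Step 2. ∎

We now return to the nonlinear problem. Call a sequence $\{x^k\}_{k\ge0}$ *admissible* if it satisfies (3) and (4) for all $k\ge1$, with $y^{k+1}$ as in (2).

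**Lemma 7.** *Under the hypotheses of Theorem 5, there are $C,\delta_0>0$ with the following property. Let $\{x^k\}$ be admissible with an accumulation point $x^\infty$, and let $k\ge1$. If $\rho=\|x^k-\bar x\|+\|x^{k+1}-\bar x\|\le\delta_0$, then*
$$\rho\le C\big(\|x^\infty-\bar x\|+\|x^k-x^{k-1}\|^2\big). \tag{9}$$

*Proof.* Translate so that $\bar x=0$. If the claim fails, there are admissible sequences $\{x_j^k\}_k$, accumulation points $x_j^\infty$ and indices $k_j\ge1$ such that
$$0<\rho_j\to0,\qquad\|x_j^\infty\|+\|x_j^{k_j}-x_j^{k_j-1}\|^2=o(\rho_j). \tag{10}$$
We may assume that $k_j$ is constant or tends to infinity. In either case $\gamma_{k_j+s}\to\beta_s$ for each $s\ge1$, where $\beta_s>0$ and $\beta_s\to\gamma$.

Put $d_j^s=x_j^{k_j+s}/\rho_j$ for $s\ge0$. By (5) and induction on $s$, these vectors are bounded in $j$ for each fixed $s$. Passing to a diagonal subsequence, we obtain $d_j^s\to d^s$ and $\lambda_j^{k_j+s+1}\to\bar\lambda^s$ for all $s$, with $\|d^0\|+\|d^1\|=1$. We show that (7) holds with $A=I-H/\ell$.

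First, (4) shows that $f_i(x_j^k)+\frac\ell2\|x_j^k-x_j^{k-1}\|^2$ is nonincreasing in $k$. Hence
$$f_i(x_j^\infty)-f_i(0)\le f_i(\rho_jd_j^s)-f_i(0)+\tfrac\ell2\|x_j^{k_j+s}-x_j^{k_j+s-1}\|^2 .$$
The left-hand side is $o(\rho_j)$ by (10). The last term is $o(\rho_j)$ by (10) when $s=0$, and it is $O(\rho_j^2)$ when $s\ge1$. Dividing by $\rho_j$ gives $\langle\nabla f_i(0),d^s\rangle\ge0$ for all $i$. Thus $d^s\in K$.

Next, fix $s\ge1$, and abbreviate $\lambda(j)=\lambda_j^{k_j+s+1}$ and $w_j=y_j^{k_j+s+1}/\rho_j$. Then $w_j\to w=(1+\beta_s)d^s-\beta_sd^{s-1}\in T$. Expanding the gradient in (3) yields
$$\frac{\nabla f_{\lambda(j)}(0)}{\ell\rho_j}=w_j-\frac1\ell\nabla^2f_{\lambda(j)}(0)\,w_j-d_j^{s+1}+o(1).$$
The right-hand side is bounded, so $\bar\lambda^s\in\Lambda(0)$. The left-hand side has nonnegative inner product with every element of $K$. Projecting onto $T$ and passing to the limit gives $Aw-d^{s+1}\in K^*$.

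It remains to check the hypotheses of Lemma 6. The operator $A$ is positive definite because $\ell>L$. It has no eigenvector in $K\cap(-K)$ by observability. When $T\neq\{0\}$, condition (6) reads $(1-\gamma)^2<(1+\gamma)^2\mu/\ell$, which is equivalent to $\gamma>\gamma^*(\bar x)$. Lemma 6 now gives $d^0=d^1=0$, a contradiction. ∎

*Proof of Theorem 5.* (i) Apply (9) with $x^\infty=\bar x$. For large $k$,
$$\|x^k-\bar x\|\le2C\|x^k-\bar x\|^2+2C\|x^{k-1}-\bar x\|^2 .$$
Absorbing the first term on the right gives $\|x^k-\bar x\|\le4C\|x^{k-1}-\bar x\|^2$. This argument applies to every admissible sequence converging to $\bar x$.

(ii) Put $e=\|x^0-\bar x\|$ and $\kappa=\sqrt{L/\ell}<1$. Since $y^1=x^0$, inequality (5) gives $\|x^1-x^0\|\le\kappa e$, and then $\|x^1-\bar x\|+\|x^2-\bar x\|\le7e$. If $7e\le\delta_0$, estimate (9) with $k=1$ yields
$$(1-\kappa)e\le\|x^1-\bar x\|\le C\big(\|x^\infty-\bar x\|+e^2\big).$$
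For small $e$, the claim follows with $c=(1-\kappa)/(2C)$. ∎

The proof uses only (3) and (4). It therefore also covers the accelerated method of Sonntag and Peitz (2022), which satisfies both relations (see Yin, 2025, Eq. (16)).

When there are more objectives than variables, proper and improper limits can both be observable.

**Corollary 8.** *Let all $f_i$ be strongly convex, and let $\bar x$ be the limit of a run of FISTA. Suppose that the gradients $\nabla f_i(\bar x)$ span $\mathbf R^n$.*

*(i) If $m=n+1$, or if $\bar x$ is proper, the run converges Q-quadratically.*

*(ii) If $\bar x$ is proper, then $x^k\in X^*$ for all large $k$.*

*Proof.* If $m=n+1$, the gradients satisfy only one linear relation up to scaling, so the weight vector is unique. No nonzero vector is orthogonal to all of them, so $\bar x$ is observable. If $\bar x$ is proper, then $K=\{0\}$, and $\bar x$ is again observable. Theorem 5 gives (i).

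When $K=\{0\}$, we have $\max_i\langle\nabla f_i(\bar x),d\rangle>0$ for all unit vectors $d$. By compactness the same holds at all points near $\bar x$, and such points belong to $X^*$. ∎

Both conclusions depend on momentum. For $\gamma_k\equiv0$, inequality (5) gives
$$\operatorname{dist}(x^{k+1},X^*)\ge\big(1-\sqrt{L/\ell}\,\big)\operatorname{dist}(x^k,X^*).$$
An unaccelerated run that starts outside $X^*$ thus never enters it, and converges at best linearly.

Theorem 5(i) extends to $\ell_1$ regularization and linear constraints. The identification step below is the classical argument (see Hare and Lewis, 2004).

**Corollary 9.** *Let $g$ be a proper polyhedral convex function, and let a run of FISTA converge to $\bar x$. Put $D=\partial g(\bar x)$ and $U=(D-D)^\perp$, and fix $\bar\eta\in D$. Suppose that $-\nabla f_\lambda(\bar x)\in\operatorname{ri}D$ for every $\lambda\in\Delta$ with $-\nabla f_\lambda(\bar x)\in D$. Then $x^k\in\bar x+U$ for all large $k$. If, in addition, the origin is observable for the objectives $\tilde f_i(d)=f_i(\bar x+d)+\langle\bar\eta,d\rangle$ on $U$, the convergence is Q-quadratic.*

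*Proof.* The optimality condition now reads
$$\eta^k:=\ell(y^k-x^k)-\nabla f_{\lambda^k}(y^k)\in\partial g(x^k).$$
Since $g$ is polyhedral, $\partial g(x^k)\subseteq D$ for large $k$. The sequence $\{\eta^k\}$ is bounded, and its accumulation points have the form $-\nabla f_\lambda(\bar x)\in D$. Hence $\eta^k\in\operatorname{ri}D$ for large $k$. Monotonicity of $\partial g$ gives $\langle\eta^k-\eta,x^k-\bar x\rangle\ge0$ for all $\eta\in D$, and this forces $x^k-\bar x\in U$.

As $\eta^k$ is a subgradient at both $x^k$ and $\bar x$, we also have $g(x^k)=g(\bar x)+\langle\bar\eta,x^k-\bar x\rangle$. Projecting the optimality condition onto $U$ and using (4), we find that a tail of $\{x^k-\bar x\}$ is admissible for the $\tilde f_i$, with shifted momentum coefficients. The proof of Theorem 5(i) applies to this tail. ∎

## 4 Sharpness of the momentum threshold

Below the threshold, both parts of Theorem 5 fail.

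**Theorem 10.** *Let $m=2$, let $\bar x$ be an observable minimizer of $f_1$, and let $\gamma_k\equiv\gamma\in[0,\gamma^*(\bar x))$. There is an open set of starting points, with $\bar x$ in its closure, whose runs converge to $\bar x$ no faster than linearly.*

We first describe the subproblem for $m=2$. Put
$$\phi=f_2-f_1,\qquad h_\tau=f_1+\tau\phi,\qquad\Gamma(z;x,y)=\phi(y)+\langle\nabla\phi(y),z-y\rangle-\phi(x).$$
The optimality conditions say that $z=p(x,y)$ if and only if, for some $\tau\in[0,1]$,
$$z=y-\tfrac1\ell\nabla h_\tau(y),\qquad\Gamma(z;x,y)\le0\ \text{ if }\tau<1,\qquad\Gamma(z;x,y)\ge0\ \text{ if }\tau>0. \tag{11}$$

*Proof of Theorem 10.* Let $\bar x=0$ and $w=\nabla f_2(0)$. Here $T=\mathbf R^n$ and $H=\nabla^2f_1(0)$. Observability implies that $\mu$ is a simple eigenvalue, with an eigenvector $u$ satisfying $\langle w,u\rangle=1$.

Consider the iteration that always takes $\tau=0$. It is a $C^1$ map of the state $\xi_k=(x^{k-1},x^k)$, where $x^{-1}=x^0$. By (11), it coincides with the run as long as
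$$\Gamma_k:=\Gamma(x^{k+1};x^k,y^{k+1})=\langle w,x^{k+1}-x^k\rangle+O(\|\xi_k\|^2)$$
is negative.

*The linearization.* Its eigenvalues are the roots of $P_\alpha(\zeta)=\zeta^2-\alpha((1+\gamma)\zeta-\gamma)$, where $\alpha$ ranges over the eigenvalues of $I-H/\ell$. For $\bar\alpha=1-\mu/\ell$, the inequality $\gamma<\gamma^*$ gives real roots $0\le\zeta_-<\zeta_+<1$. For $\alpha<\bar\alpha$, nonreal roots have modulus $\sqrt{\alpha\gamma}<\zeta_+$. Real roots are nonnegative and smaller than $\zeta_+$, because $P_\alpha>P_{\bar\alpha}\ge0$ on $[\zeta_+,\infty)$. Thus $\zeta_+$ is a simple dominant eigenvalue, with eigenvector $(u,\zeta_+u)$.

*An invariant cone.* Write $\xi=\theta\,(u,\zeta_+u)+\xi'$, with $\xi'$ in the complementary invariant subspace. Choose a norm $|\cdot|$ on that subspace in which the linearization has norm $\zeta'<\zeta_+$. On the set
$$\mathcal C=\{\xi\mid|\xi'|<\eta\theta,\ 0<\theta<\varepsilon\},$$
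one step gives
$$\theta^+=(\zeta_++o(1))\theta,\qquad|\xi'^+|\le(\zeta'\eta+o(1))\theta,\qquad\Gamma_k=-\big(\zeta_+(1-\zeta_+)+O(\eta)+o(1)\big)\theta,$$
where $o(1)$ refers to $\varepsilon\to0$. Fix $\eta$ small and then $\varepsilon$ small. Then $\mathcal C$ is invariant and $\Gamma_k<0$ on it. Its orbits converge to zero, with $\theta^+/\theta$ bounded away from zero.

*Entering the cone.* The linearized iteration started from $(u,u)$ has iterates $c_ku$, where $c_k\to0$ and
$$c_k-c_{k-1}=-\frac\mu\ell\cdot\frac{\zeta_+^k-\zeta_-^k}{\zeta_+-\zeta_-}<0\qquad(k\ge1).$$
Hence $c_k/\zeta_+^k$ has a positive limit, and the linearized state satisfies $|\xi'|<\eta\theta$ at some index $k_0$. By differentiability, every start $x^0=ru'$ with $r>0$ small and $u'$ near $u$ has $\Gamma_k<0$ for $k<k_0$ and $\xi_{k_0}\in\mathcal C$. These starts form the required open set. ∎

## 5 Proper optimality of the limit for generic problems

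In this section all $f_i$ are $C^\infty$ and strongly convex. For $m=2$, let $z^i$ be the minimizer of $f_i$. If $z^1\ne z^2$, every point of $X^*$ has a unique weight vector, and the improper points are exactly $z^1$ and $z^2$.

Since $\ell>L$, the equation $y-\nabla h_\tau(y)/\ell=z$ has a unique solution $y=Y(z,\tau)$, and $Y$ is smooth. With $Y=Y(z,\tau)$, define
$$\psi_0(z,\tau)=\langle\nabla\phi(Y),z-Y\rangle,\qquad\psi_1(z,\tau)=\phi(Y)+\psi_0(z,\tau).$$

**Assumption 5.1.** We have $m=2$, and the following hold.

(i) The points $z^1$ and $z^2$ are observable. In particular, they are distinct.

(ii) At every $(z,\tau)\in\mathbf R^n\times(0,1)$ with $Y\ne z$ and $\nabla\phi(Y)\ne0$, each of $\psi_0$ and $\psi_1$ has a nonzero $\tau$-derivative of some positive order.

The first theorem of this section describes the limit under this assumption.

**Theorem 11.** *Suppose that Assumption 5.1 holds, and fix any $(a,b)$. Let $x^\infty$ be the limit of FISTA started at $x^0$, and let $\lambda^\infty$ be its weight vector.*

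*(i) There are $c,\delta>0$ such that, whenever $\operatorname{dist}(x^0,X^*)\le\delta$,*
$$\lambda_1^\infty\ge c\,\|x^0-z^2\|\quad\text{and}\quad\lambda_2^\infty\ge c\,\|x^0-z^1\| .$$

*(ii) The set of all $x^0\in\mathbf R^n$ for which $x^\infty$ is improper is covered by countably many Lipschitz curves. For $n\ge2$, the limit is therefore proper for almost every $x^0$.*

On the same problems, Theorem 10 shows that the unaccelerated method converges to each of $z^1$ and $z^2$ from a nonempty open set.

The second theorem shows that our hypotheses are generic. Let $\mathcal P$ be the space of $m$-tuples $\pi$ of polynomials of degree at most $n+3$, and put
$$f_i^\pi(x)=f_i(x)+\pi_i(x)e^{-\|x\|^2}.$$
Let $\mathcal B\subset\mathcal P$ be an open ball around zero, so small that these functions are strongly convex and their gradients have Lipschitz constants below $\ell$.

**Theorem 12.** *(i) Let $2\le m\le n+1$. For almost every $\pi\in\mathcal B$, the minimizer of $f_\lambda^\pi$ is improper and observable for almost every $\lambda$ in each proper face of $\Delta$, and in particular for each vertex.*

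*(ii) Let $m=2$. Then $(f_1^\pi,f_2^\pi)$ satisfies Assumption 5.1 for almost every $\pi\in\mathcal B$.*

*(iii) Two quadratics $f_i(x)=\frac12\langle Q_i(x-z^i),x-z^i\rangle$ satisfy Assumption 5.1 if $Q_2-Q_1$ is nonsingular, $Q_2(z^1-z^2)$ is a cyclic vector of $Q_1$, and $Q_1(z^1-z^2)$ is a cyclic vector of $Q_2$.*

Call a set *thin* if countably many Lipschitz curves cover it. A $C^1$ map defined on an open set sends thin sets to thin sets. The first of our two lemmas shows that the quadratic convergence forced by Theorem 5 is possible only from a thin set of states.

**Lemma 13.** *Let $m=2$, let $z^1$ be observable, and fix $(a,b)$. There are thin sets $\Sigma_k\subset\mathbf R^{2n}$ such that every run of FISTA converging to $z^1$ has $(x^{k-1},x^k)\in\Sigma_k$ for all large $k$.*

*Proof.* Let $z^1=0$, $w=\nabla f_2(0)\ne0$ and $A=I-\nabla^2f_1(0)/\ell$. Take a run converging to zero. By Theorem 5, it converges Q-quadratically.

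We claim that $\Gamma(x^{k+1};x^k,y^{k+1})=0$ for large $k$. This holds by (11) when $0<\tau<1$. The case $\tau=1$ is eventually impossible, because $w\ne0$. If $\tau=0$, then
$$\|x^{k+1}\|\ge(1-L/\ell)\|y^{k+1}\|\ge(1-L/\ell)\big(\gamma_k\|x^{k-1}\|-2\|x^k\|\big).$$
For large $k$, quadratic convergence then forces $x^{k-1}=x^k=x^{k+1}=0$, and the claim holds again.

Consequently $x^{k+1}=G(x^k,y^{k+1})$ for large $k$, where $G(x,y)$ is the orthogonal projection of $y-\nabla f_1(y)/\ell$ onto the hyperplane $\{z\mid\Gamma(z;x,y)=0\}$. The map $G$ is $C^1$ near the origin. The states $\xi_k=(x^{k-1},x^k)$ thus satisfy $\xi_{k+1}=G_k(\xi_k)$, where
$$G_k(x',x)=\big(x,\ G(x,x+\gamma_k(x-x'))\big).$$
As $k\to\infty$ and $\xi\to0$, the derivative $DG_k(\xi)$ tends to
$$M(x',x)=\big(x,\ \Pi x+(I-\Pi)A(2x-x')\big),$$
where $\Pi$ is the orthogonal projection onto $\mathbf Rw$.

The kernel $E_0$ of $M$ is the line spanned by $(A^{-1}w,0)$. Its range $E_1$ is the hyperplane $\{(x',x)\mid\langle w,x-x'\rangle=0\}$. Since $\langle w,A^{-1}w\rangle>0$, we have $\mathbf R^{2n}=E_0\oplus E_1$. Hence there is $\eta>0$ with $\|M\xi\|\ge5\eta\|\xi\|$ on $E_1$.

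Write $\xi=\xi^{(0)}+\xi^{(1)}$ for this decomposition, and use the norm $\|\xi^{(0)}\|+\|\xi^{(1)}\|$. Choose a ball $N$ around zero and an index $k_0$ such that $G_k-M$ is $\eta$-Lipschitz on $N$ for all $k\ge k_0$. For such $k$, let $\Sigma_k$ consist of the states $\xi_k$ of all runs that converge to zero and satisfy $\xi_j\in N$ and $\xi_{j+1}=G_j(\xi_j)$ for every $j\ge k$.

Let $e_j$ be the difference between the states of two such runs. If $\|e_j^{(1)}\|>\|e_j^{(0)}\|$, then
$$\|e_{j+1}^{(1)}\|\ge3\eta\|e_j^{(1)}\|>2\eta\|e_j^{(1)}\|\ge\|e_{j+1}^{(0)}\| .$$
This inequality would persist for all later indices, so $e_j$ would decay at most geometrically. That contradicts the quadratic convergence of both runs. Therefore $\|e_k^{(1)}\|\le\|e_k^{(0)}\|$, and $\Sigma_k$ is a Lipschitz graph over a subset of the line $E_0$. ∎

The second lemma lets us follow a run backwards.

**Lemma 14.** *Under Assumption 5.1(ii), there are countably many smooth maps $R_j$ and $S_j$, defined on open sets, with the following properties. If $z=p(x,y)$, then $y=R_j(x,z)$ for some $j$. If $z=p(y,y)$, then $y=S_j(z)$ for some $j$.*

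*Proof.* By (11), $y=Y(z,\tau)$ for some $\tau\in[0,1]$. If $\tau\in\{0,1\}$, or $\nabla\phi(y)=0$, or $y=z$, then $y$ is one of $Y(z,0)$, $Y(z,1)$ and $z$.

Otherwise $\psi_1(z,\tau)-\phi(x)=0$. By the assumption, $(x,z,\tau)$ then belongs, for some $r\ge1$, to the set
$$\big\{\partial_\tau^{r-1}[\psi_1(z,\tau)-\phi(x)]=0,\ \ \partial_\tau^r\psi_1(z,\tau)\ne0\big\}.$$
The implicit function theorem covers these sets by countably many smooth graphs $\tau=\tau_j(x,z)$. Take $R_j(x,z)=Y(z,\tau_j(x,z))$.

When $x=y$, the equation $\Gamma=0$ becomes $\psi_0(z,\tau)=0$, and the same argument gives the maps $S_j$. ∎

*Proof of Theorem 11.* (i) Let $\sigma$ be a common modulus of strong convexity. Let $\hat x\in X^*$ be nearest to $x^0$, with weight vector $\hat\lambda$. Since $f_{\hat\lambda}(x^\infty)\le f_{\hat\lambda}(x^0)$, we have $\|x^\infty-\hat x\|\le\sqrt{L/\sigma}\,\delta$. Hence
$$\|x^\infty-x^0\|\le\big(1+\sqrt{L/\sigma}\big)\delta .$$
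Let $c_1,\delta_1$ be the constants of Theorem 5(ii) at $z^1$, and choose $\delta$ so that this bound is at most $\delta_1/2$. Use that theorem when $\|x^0-z^1\|\le\delta_1$, and the triangle inequality otherwise. This gives
$$\|x^\infty-z^1\|\ge\min\{c_1,\tfrac12\}\,\|x^0-z^1\|.$$
Strong convexity also gives
$$\sigma\|x^\infty-z^1\|\le\|\nabla f_{\lambda^\infty}(z^1)\|=\lambda_2^\infty\|\nabla f_2(z^1)\|.$$
This proves the bound for $\lambda_2^\infty$, and the other bound is symmetric.

(ii) By symmetry and Lemma 13, it suffices to show for each $k$ that the starts with $(x^{k-1},x^k)\in\Sigma_k$ form a thin set. For $j\ge2$ we have $\gamma_j>0$, so
$$x^{j-1}=\frac{(1+\gamma_j)x^j-y^{j+1}}{\gamma_j}.$$
By Lemma 14, the pair $(x^{j-1},x^j)$ is thus the image of $(x^j,x^{j+1})$ under one of countably many smooth maps. Going backwards, the possible values of $x^1$ form a thin set. Since $x^1=p(x^0,x^0)$, the second assertion of Lemma 14 completes the proof. ∎

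*Proof of Theorem 12.* Parts (i) and (ii) are dimension counts in the manner of Thom's transversality theorem. For fixed $y$, the map from $\pi\in\mathcal P$ to the Taylor polynomials of order $n+3$ of the $f_i^\pi$ at $y$ is an affine bijection. Hence $y$ and these Taylor coefficients form smooth coordinates on $\mathbf R^n\times\mathcal P$.

(i) Fix $\lambda\in\Delta$ with support $I\ne\{1,\dots,m\}$, and fix $i_0\in I$ and $j\notin I$. Write $q_i=\nabla f_i^\pi(y)$. The point $y$ minimizes $f_\lambda^\pi$ when $\sum_i\lambda_iq_i=0$. This equation defines a subspace $\mathcal D$ of codimension $n$ in the space of Taylor coefficients.

Suppose that the vectors $q_i$ with $i\ne i_0$ are linearly independent. Then $\Lambda(y)=\{\lambda\}$, so $y$ is improper. Moreover $T=\{q_i\mid i\in I\}^\perp$. Indeed, this subspace contains $K$, and it contains a vector $d$ with $\langle q_i,d\rangle=1$ for all $i\notin I$. The point $y$ is then observable provided that the vectors $H^sP_Tq_j$, $0\le s<\dim T$, are linearly independent too.

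The Gram determinants of these two families are rational functions on $\mathcal D$. The first is not identically zero because $m-1\le n$. For the second, take $H$ with simple spectrum and $P_Tq_j$ orthogonal to none of its eigenvectors. The bad coefficients thus lie in a proper algebraic subset of $\mathcal D$.

The bad pairs $(y,\pi)$ therefore lie in finitely many manifolds of codimension at least $n+1$ in $\mathbf R^n\times\mathcal P$. Their projections to $\mathcal P$ are null. Fubini's theorem on each face gives (i).

(ii) Assumption 5.1(i) follows from part (i). For the second condition, we drop the superscript $\pi$ and consider the open set
$$\Omega=\{(y,\tau,\pi)\in\mathbf R^n\times(0,1)\times\mathcal B\mid\nabla\phi(y)\ne0,\ \nabla h_\tau(y)\ne0\}.$$
Let $\psi$ be $\psi_0$ or $\psi_1$. On $\Omega$, define $\Psi_r=(\partial_\tau^r\psi)(z,\tau)$, evaluated at $z=y-\nabla h_\tau(y)/\ell$. It suffices to show that $(\Psi_1,\dots,\Psi_{n+2})$ is a submersion. Its zero set then has dimension at most $\dim\mathcal P-1$, and so projects to a null subset of $\mathcal B$.

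Fix a point of $\Omega$ and $1\le r\le n+2$. The vectors $z-y$ and
$$Y'=\partial_\tau Y(z,\tau)=(\ell I-\nabla^2h_\tau(y))^{-1}\nabla\phi(y)$$
are nonzero. Choose $v$ orthogonal to neither, and put $\chi(x)=\langle v,x-y\rangle^{r+1}e^{-\|x\|^2}$. For small $\varepsilon$, add $\varepsilon(-\tau\chi,(1-\tau)\chi)$ to the pair of objectives. This stays within the family. It adds $\varepsilon\chi$ to $\phi$ and $s\varepsilon\chi$ to $h_{\tau+s}$, so $z$ is unchanged.

Since $\nabla\chi(Y(z,\tau+s))=O(s^r)$, the contraction defining $Y(z,\tau+s)$ has its fixed point moved by $O(s^{r+1})$. Hence $\psi(z,\tau+s)$ changes by
$$\varepsilon(r+1)e^{-\|y\|^2}\langle v,Y'\rangle^r\langle v,z-y\rangle\,s^r+O(s^{r+1}).$$
The perturbation thus leaves $\Psi_1,\dots,\Psi_{r-1}$ unchanged and changes $\Psi_r$ by a nonzero multiple of $\varepsilon$. These $n+2$ directions give a nonsingular triangular matrix of derivatives, as required.

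(iii) The two cyclicity conditions give Assumption 5.1(i). Put $S=Q_2-Q_1$, and move the origin to the critical point of $\phi$, so that $\nabla\phi(y)=Sy$. Choose a basis $\{u_j\}$ that is orthonormal for $\ell I-Q_1$ and satisfies $\langle Su_i,u_j\rangle=s_j\delta_{ij}$. All $s_j$ are nonzero. For suitable coefficients $c_j$ depending on $z$,
$$Y=\sum_j\frac{c_ju_j}{1-\tau s_j},\qquad\langle SY,Y\rangle=\sum_j\frac{s_jc_j^2}{(1-\tau s_j)^2}.$$
If $\nabla\phi(Y)\ne0$, some $c_j$ is nonzero. Then $\langle SY,Y\rangle$ has a double pole as a function of $\tau$, while $\langle SY,z\rangle$ has at most simple poles. Hence
$$\psi_0=\langle SY,z\rangle-\langle SY,Y\rangle\quad\text{and}\quad\psi_1=\phi(0)+\langle SY,z\rangle-\tfrac12\langle SY,Y\rangle$$
are nonconstant rational functions of $\tau$. This gives Assumption 5.1(ii). ∎

## 6 Examples

The first example shows the repulsion explicitly. It also shows that Theorem 5(ii) cannot hold for all starts.

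**Example 15.** Let $n=1$, $f_1(x)=x^2/2$, $f_2(x)=(x-7)^2/2$ and $\ell=2$. Then $X^*=[0,7]$, and both endpoints are observable. By (11), $p(x,y)$ is the point of $[y/2,(y+7)/2]$ nearest to $x$.

Start at $x^0=-512\theta$ with $0<\theta\le1$. Without momentum, $x^k=2^{-k}x^0$ converges to the improper point $0$. FISTA with $(a,b)=(0,0)$ has $\gamma_k=(k-1)/(k+2)$ and produces
$$\theta\cdot(-512,\ -256,\ -128,\ -48,\ -8,\ 6,\ 7,\ 7,\ \dots).$$
For $\theta<1$ it stops at the proper point $7\theta$. For $\theta=1$ it lands exactly on the other endpoint.

The second example shows that the eigenvector condition in Definition 1 cannot be dropped.

**Example 16.** Let $n=2$, $\ell=1$, and
$$f_1(x)=0.45x_1^2+0.3x_2^2,\qquad f_2(x)=f_1(x)+x_1+0.1x_2^2 .$$
The origin is improper and satisfies the first condition of Definition 1. However, the eigenvector $(0,1)$ is orthogonal to both gradients.

Fix any $(a,b)$, and consider the iteration with $\tau=0$, namely $x^{k+1}=(0.1y_1^{k+1},\,0.4y_2^{k+1})$. It satisfies
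$$\Gamma(x^{k+1};x^k,y^{k+1})=x_1^{k+1}-x_1^k-0.1(x_2^k)^2-0.02(y_2^{k+1})^2 .$$
Each pair $(x_i^k,y_i^{k+1})$ evolves linearly and never vanishes if $x_i^0\ne0$. Its transition matrices converge to a matrix with nonreal eigenvalues, of modulus $\sqrt{0.1}$ for $i=1$ and $\sqrt{0.4}$ for $i=2$. Since $\sqrt{0.1}<0.35<0.4$, there are $C,c>0$ such that, for all $k$,
$$|x_1^k|\le C\,0.35^k|x_1^0|,\qquad(x_2^k)^2+(y_2^{k+1})^2\ge c\,0.35^k(x_2^0)^2 .$$
Hence $\Gamma<0$ at every step when $|x_1^0|<c'(x_2^0)^2$, for a small $c'>0$. On this open set FISTA coincides with the iteration above and converges to the origin.

## 7 Conclusion

Momentum affects which solutions multi-objective FISTA can find. Above Nesterov's threshold, observable improper points attract no other nearby start and can be reached only at a quadratic rate. For generic strongly convex bi-objective problems with $n\ge2$, the limit is consequently proper from almost every start, for every $(a,b)$.

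Three questions remain. For $m\ge3$ we have the local theorem, but not an almost-everywhere global one, because non-observable improper points may persist in generic problems. The constants in Theorem 5 come from a compactness argument, and explicit values would give explicit bounds on the trade-offs at the limit. Finally, Corollary 9 covers only a polyhedral term common to all objectives.
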